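# Distributed Feature Learning with Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many local machines can be used, and how much communications help, when a distributed algorithm has to learn its features. There are $m$ machines, each holding $n$ samples and sending at most $B$ bits, and $N=mn$. For multi-index models with $t$ indices and a $\beta$-smooth link, we show that the minimax rate over all interactive protocols is
$$N^{-\frac{2\beta}{2\beta+t}}+(n+mB)^{-\frac{4\beta}{4\beta+t}}$$
once $B$ is at least the size of a trained model. One communication attains this rate, and it can improve polynomially on the optimal rate without communications, which we also determine. For deep compositions of Lipschitz functions, no protocol improves on the better of using one machine and shipping raw data. Thus no communication strategy with a bounded number of model-sized messages extends the guarantees of distributed kernel regression to deep networks. The bounds match up to $N^{o(1)}$ when the input dimension $d\to\infty$ with $d=N^{o(1)}$, and up to $N^{O(1/\sqrt d)}$ for fixed large $d$.

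**Keywords:** learning theory, distributed learning, deep networks, multi-index models, communication

## 1. Introduction

Large data sets are often held by several owners who cannot pool them. Distributed kernel ridge regression handles this by averaging local estimators. It keeps the optimal learning rate as long as the number of local machines is not too large (Zhang et al., 2015; Lin et al., 2017). Lin, Wang and Zhou (2020) added Newton–Raphson communications and proved optimal rates in probability for a range of machines that grows with the number of communications. They asked whether this strategy extends to other schemes, in particular to deep convolutional networks.

A kernel fixes its features before any data are seen, while a network learns them. This is why networks attain dimension-free rates for multi-index and compositional targets (Bauer and Kohler, 2019; Schmidt-Hieber, 2020). The substance of the question is therefore whether these rates survive when each machine transmits about as much as a trained model. We answer it for arbitrary protocols, with no restriction on local computation or on the number of rounds. There are three results.

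First, we find the optimal rate for multi-index models without communications. Either each machine finds the features on its own, or the machines can do no better than to send raw samples.

Second, we find the optimal rate with communications. One communication can give a polynomial gain, because recognizing good features takes fewer samples than fitting the link function. Further communications do not change the exponent. With model-sized messages, the admissible numbers of machines do not form an interval. For a single-index model with a twice differentiable link, the centralized rate is attainable when $m\le N^{1/10}$ or $m\ge N^{7/10}$, and no protocol attains it in between.

Third, for deep compositions of Lipschitz functions, communications do not change the exponent at all. With $N^{\Omega(1)}$ machines, the centralized rate requires $N^{1-o(1)}$ transmitted bits, which is essentially the size of the data.

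The main tool is a pinning lemma. It selects about $T$ samples from any protocol that exchanges $T$ bits, in such a way that the remaining samples do not help to detect a hidden direction.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 develops the tools, and Section 6 proves the theorems. The lemmas are proved in Appendix A.

## 2. Feature Learning with Communications

### 2.1 Protocols and target classes

Let $\rho$ be a probability measure on $[0,1]^d\times[-1,1]$ whose marginal $\rho_X$ is uniform. Write $f_\rho(x)=E[y\mid x]$, and let $\|\cdot\|$ be the norm of $L^2_{\rho_X}$. Machine $j\in[m]$ stores a set $D_j$ of $n$ samples. All $N=mn$ samples are drawn independently from $\rho$.

In a *protocol*, the machines write bits on a public board. The bits written so far determine who writes next. Each machine writes at most $B$ bits in total, and we put $T=mB$. Public and private randomness are allowed. A global machine, which has no data, computes an estimator $\hat f$ from the transcript $\Pi$.

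A protocol has $\ell$ *communications* if it consists of $\ell+1$ rounds of simultaneous uploads, separated by broadcasts from the global machine. Divide-and-conquer learning has $\ell=0$. We write $\ell=\infty$ for unrestricted protocols. The minimax risk is
$$\mathcal E_\ell(\mathcal F)=\inf_{\text{protocols with }\ell\text{ communications}}\ \sup_{\rho:\,f_\rho\in\mathcal F}E\|\hat f-f_\rho\|^2 ,$$
so that $\mathcal E_\infty\le\mathcal E_1\le\mathcal E_0$. We consider two classes.

**Multi-index functions.** Let $t\ge1$ and $\beta>t/2$. The class $\mathcal M$ consists of the functions $g(Wx)$, where $W\in\mathbb R^{t\times d}$ has rows of $\ell^1$ norm at most one and $g$ lies in the unit ball of the Hölder space $C^\beta([-1,1]^t)$. Both $W$ and $g$ are unknown.

**Deep compositions.** Let $t\ge2$. The class $\mathcal C$ consists of the functions computed by a sequence of at most $2d$ nodes. Each node takes $t$ arguments, which are input coordinates or values of earlier nodes. It applies to them a map $[-1,1]^t\to[-1,1]$ that is 1-Lipschitz in the maximum norm. For this class we set $\beta=1$.

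In both cases put
$$s=\frac{t}{2\beta+t}.$$
For fixed $d$, the centralized rate is $N^{s-1}=N^{-2\beta/(2\beta+t)}$. Deep ReLU networks attain it with about $N^s$ nonzero weights, up to logarithmic factors (Schmidt-Hieber, 2020). We call $N^s$ the *model size*.

### 2.2 Motivation from quadratic functionals

Each candidate matrix $W$ gives a space $V$ of piecewise polynomials in $Wx$, of some dimension $J$. Let $P_V$ be the orthogonal projection onto $V$. Fitting $P_Vf_\rho$ from $k$ samples costs an error of order $J/k$.

Choosing among the spaces only requires comparing the numbers $\|P_Vf_\rho\|^2$, and this costs about $\sqrt J/k$. A small part of the data therefore suffices to choose $V$. Once $V$ is announced, the problem is linear and every sample can contribute.

### 2.3 An algorithm with one communication

Each machine rounds its inputs $x$ to points $\tilde x$ of a grid of mesh $N^{-2}$. It replaces each output by a random sign with the same conditional mean. A sample then occupies $b=O(d\log N)$ bits.

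Fix an integer $a\ge1$ and divide $[-1,1]^t$ into $a^t$ equal cubes. Let $V_W$ be the space of functions $Q(W\tilde x)$, where $Q$ is a polynomial of degree less than $\beta$ on each cube. Let $\mathcal V_a$ be the collection of these spaces as $W$ ranges over admissible matrices with entries in $(dN^2)^{-1}\mathbb Z$.

**Step 1.** Set aside $k$ samples. These are either $\lfloor n/2\rfloor$ samples of the first machine, or $\min\{\lfloor N/2\rfloor,m\lfloor B/(2b)\rfloor\}$ samples uploaded to the global machine, whichever number is larger.

**Step 2.** The holder of these samples selects $\hat V\in\mathcal V_a$ by the rule of Lemma 3 below. The global machine broadcasts the index of $\hat V$.

**Step 3.** For a fixed orthonormal basis $(\phi_l)$ of $\hat V$, each machine uploads the sums of $y\phi_l(\tilde x)$ over its remaining samples, rounded to multiples of $1/N$.

**Step 4.** The global machine adds these sums, divides by the number of remaining samples, and uses the results as the coefficients of $\hat f$.

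## 3. Main Results

Constants $c,C,C_0,d_0,N_0$ depend only on $\beta$ and $t$. Throughout, $d\ge d_0$ and $N\ge N_0$. We write $\mathcal E\approx\Psi$ for
$$\frac{\Psi}{N^{C/\sqrt d}\log^CN}\le\mathcal E\le(d\log N)^C\,\Psi. \tag{1}$$
The lower bounds below hold for every $B\ge1$. The upper bounds assume that a machine can send a trained model:
$$B\ge(d\log N)^{C_0}N^s. \tag{2}$$
There is no restriction on $m$.

### 3.1 Optimal learning rates without communications

**Theorem 1.** *Under (2),*
$$\mathcal E_0(\mathcal M)\approx N^{-\frac{2\beta}{2\beta+t}}+\min\Big\{n^{-\frac{4\beta}{4\beta+t}},\ (mB)^{-\frac{2\beta}{2\beta+t}}\Big\}.$$

If $W$ were known, Steps 3 and 4 alone would attain the centralized rate for every $m$. The second term is thus entirely the cost of learning the features.

### 3.2 Optimal learning rates with communications

**Theorem 2.** *Under (2), for every $1\le\ell\le\infty$,*
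$$\mathcal E_\ell(\mathcal M)\approx N^{-\frac{2\beta}{2\beta+t}}+(n+mB)^{-\frac{4\beta}{4\beta+t}}.$$
*The upper bound is attained by the algorithm of Section 2.3.*

For example, take $t=1$, $\beta=2$, $m=\sqrt N$ and model-sized messages. The optimal rate is $N^{-14/25}$ without communications and $N^{-28/45}$ with them. The centralized rate is $N^{-4/5}$.

### 3.3 Optimal learning rates for deep compositions

**Theorem 3.** *Under (2), for every $0\le\ell\le\infty$,*
$$\mathcal E_\ell(\mathcal C)\approx N^{-\frac{2}{2+t}}+(n+mB)^{-\frac{2}{2+t}}.$$

Comparing exponents in the three theorems gives the admissible numbers of machines.

**Corollary 1.** *Let $N\to\infty$ and $d\to\infty$ with $d=N^{o(1)}$. Let $m=N^{\omega+o(1)}$, and let $B=N^{s+o(1)}$ satisfy (2). The minimax risk is $N^{s-1+o(1)}$ if and only if $\omega$ satisfies the following condition.*

| Class | $\ell=0$ | $1\le\ell\le\infty$ |
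|---|---|---|
| $\mathcal M$ | $\omega\le s/2$ or $\omega\ge1-s$ | $\omega\le s/2$ or $\omega\ge1-3s/2$ |
| $\mathcal C$ | $\omega=0$ or $\omega\ge1-s$ | $\omega=0$ or $\omega\ge1-s$ |

The theorems also bound the number of rounds of any training method that uploads one model-sized vector per machine and round, such as weights, gradients or Newton corrections. To reach the centralized rate on $\mathcal M$ with $\omega>s/2$, such a method needs $nN^{-3s/2-o(1)}$ rounds. On $\mathcal C$ with $\omega>0$, it needs $nN^{-s-o(1)}$ rounds.

## 4. Related Work and Discussions

The results of Zhang et al. (2015), Lin et al. (2017) and Lin, Wang and Zhou (2020) are sufficient conditions on $m$ for particular kernel algorithms. Meng et al. (2026) recently carried the communication strategy over to robust kernel gradient descent. Minimax rates under bit constraints are known for Sobolev and Besov balls (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Zaman and Szabó, 2022; Yuan et al., 2025). In all these works the features are known in advance. We are not aware of earlier matching bounds for multi-index or compositional classes with an unknown link.

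The closest lower bounds concern a signal hidden among $M$ candidates. Shamir (2014) and Braverman et al. (2016) treat independent coordinates. Dagan and Shamir (2018) treat pairwise uncorrelated alternatives of amplitude $\varepsilon$. They obtain a bound of about $M/(n\varepsilon^2)$ bits when $n\ge M^6$ and $n\varepsilon^2\lesssim1/\log M$. Both conditions fail here, since $M$ far exceeds $N$ and $n\varepsilon^2$ can be a power of $N$.

Steinhardt et al. (2016) relate communication to statistical queries when each party holds one sample. Dagan and Feldman (2020) separate interactive from noninteractive learning in that setting. Garg et al. (2021) prove streaming memory bounds for noisy parities that scale as $1/\varepsilon$. Our Proposition 1 shows that $n+T$ must be nearly $\sqrt J/\varepsilon^2$ for a $J$-dimensional hidden signal, with many samples per machine and unlimited interaction.

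Several ideas in the proofs come from elsewhere.

- Fixing a few coordinates of a source with small entropy deficiency is the idea behind presampling and lifting theorems (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). Those arguments bound joint densities. Lemma 2 instead controls successive conditional densities after random thinning.
- This control permits the use of the leftover hash lemma for block sources (Chor and Goldreich, 1988; Impagliazzo et al., 1989).
- Haramaty et al. (2018) use noise against product tests, and Shamir (2018) uses periodic ridge functions as hard instances for networks.
- Lemma 1 is a direct-sum argument in the spirit of Garg et al. (2014), with the additional copies hidden in the output noise.
- The scale $\sqrt J/k$ and the random-sign prior are classical (Bickel and Ritov, 1988; Ingster and Suslina, 2003). The selection rule is a median-of-means tournament (Lugosi and Mendelson, 2020).

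The results have two limitations. For fixed $d$, the exponents are determined only up to $O(d^{-1/2})$. Also, the algorithm of Section 2.3 uses the known marginal $\rho_X$, and all upper bounds use exhaustive search. The lower bounds apply a fortiori to unknown marginals and to efficient algorithms.

## 5. Hidden Directions and Likelihood Decomposition

In the lower bounds, $y\in\{-1,1\}$. Let $\nu$ be the law of a sample $z=(x,y)$ when $f_\rho=0$. The law with regression function $f$ has density $1+yf(x)$ with respect to $\nu$. Logarithms are natural unless a base is shown.

### 5.1 Hidden directions

Set
$$p=\min\{\lfloor d/t\rfloor-1,\lceil\log^2N\rceil\},\qquad A=\lceil N^{80/\sqrt p}\rceil,\qquad L=pA,$$
$$\alpha=p^{-1/2},\qquad\tau=\lceil5\log_2N\rceil,\qquad q=(1-\alpha)^\tau .$$
We take $d_0,N_0$ large enough that $\alpha\le1/2$. Then $q\ge N^{-12\alpha}$. Let $\mathcal W=\{1\}\times\{0,\dots,A-1\}^{p-1}$ and $M=|\mathcal W|$. Every $w\in\mathcal W$ has $\|w\|_1\le L$, and
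$$M\ge N^{40/\alpha},\qquad L/q\le CN^{C/\sqrt d}\log^2N. \tag{3}$$

Take disjoint blocks $x^{(1)},\dots,x^{(t)}$ of $p$ coordinates each. Let $\lambda$ be the uniform measure on the torus $\mathbb T^t=\mathbb R^t/\mathbb Z^t$, and define
$$H_w(x,y)=\Big(w\cdot x^{(1)}+\frac{1-y}4,\ w\cdot x^{(2)},\dots,w\cdot x^{(t)}\Big)\bmod1. \tag{4}$$
Distinct vectors of $\mathcal W$ are linearly independent. Hence, for $w\ne w'$, every nontrivial Fourier coefficient of the law of $(H_w,H_{w'})$ under $\nu$ vanishes. So the $H_w$ are **pairwise independent** with law $\lambda$.

Changing the sign of $y$ shifts $H_w$ by $(1/2,0,\dots,0)$. We call this the *half shift*. A function on the torus is called *odd* if the half shift changes its sign.

For an integer $a\ge1$, divide $\mathbb T^t$ into cubes of side $1/(2a)$. A *cell* is the union of a cube and its half shift, so there are $J=2^{t-1}a^t$ cells. Let $\gamma(h)\in[J]$ be the cell containing $h$.

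Fix a nonzero smooth bump with values in $[0,1]$ and support inside $(0,1)^t$. Let $\psi$ be the odd function that equals $\varepsilon$ times the rescaled bump on each cube with $h_1<1/2$. For $\theta\in\{-1,1\}^J$ put
$$g_\theta(h)=\theta_{\gamma(h)}\psi(h),\qquad f_{w,\theta}(x)=g_\theta(H_w(x,1))=\sum_{\gamma=1}^J\theta_\gamma\psi_{w,\gamma}(x). \tag{5}$$
Here $\psi_{w,\gamma}$ is the restriction of $\psi$ to cell $\gamma$, composed with $H_w(\cdot,1)$.

We have $yf_{w,\theta}(x)=g_\theta(H_w(z))$. By pairwise independence and disjointness of the cells, the $\psi_{w,\gamma}$ are mutually orthogonal over all pairs $(w,\gamma)$. Their squared norm is $\sigma^2/J$, where $\sigma=\|f_{w,\theta}\|$ satisfies $c\varepsilon\le\sigma\le\varepsilon$.

Write $f_{w,\theta}$ with the link $u\mapsto g_\theta(Lu)$ and with rows $w/L$ placed on the $t$ blocks. The link has Hölder norm at most $C\varepsilon(aL)^\beta$. Thus
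$$f_{w,\theta}\in\mathcal M\quad\text{whenever}\quad\varepsilon\le c(aL)^{-\beta}. \tag{6}$$

### 5.2 Information in one message

The first lemma says that each bit carries about as much information on the target as one sample.

**Lemma 1.** *Let $(w,\theta)$ be uniform. Let $Y\in\{0,1\}^B$ be a function of $n$ samples with regression function $f_{w,\theta}$. Suppose that $n\varepsilon^2\le\sqrt J/2$. Then, for every integer $1\le\kappa\le N^2$ with $\kappa\varepsilon^2\le1/(64\log N)$,*
$$I((w,\theta);Y)\le B/\kappa+N^{-2}.$$

### 5.3 Pinning

The second lemma applies to any source that is close to $\nu^n$ in relative entropy. After a few samples are revealed, a random fraction of the others looks uniform in almost every direction.

**Lemma 2.** *Let $n\le N$. Let $(z_1,\dots,z_n)$ have a law $\mu$ with bounded density with respect to $\nu^n$. There is a statistic $U$ of $(z_1,\dots,z_n)$ that determines a set $R\subset[n]$ and the samples $z_R$, such that*
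$$E|R|\le\mathrm{KL}(\mu\,\|\,\nu^n),\qquad E\,\Gamma(U,w)\le4N^{-4}.$$
*Here $w$ is uniform on $\mathcal W$ and independent of the samples, and*
$$\Gamma(U,w)=E_S\,\mathrm{TV}\Big(\mathrm{Law}\big((H_w(z_i))_{i\in S\setminus R}\mid U\big),\ \lambda^{S\setminus R}\Big),$$
*where $S$ contains each index independently with probability $q$.*

It is essential that $U$ does not depend on $w$.

### 5.4 Likelihood decomposition for interactive protocols

We state the main estimate in a form that covers both classes. Let the torus be divided into $J\ge1$ cells of equal measure, each invariant under the half shift. At most $N$ samples are divided among $m\le N$ machines, with index sets $\mathcal I_1,\dots,\mathcal I_m$. For each index $i$, let $\psi_i$ be odd with $|\psi_i|\le\varepsilon$.

Under $P_0$, the samples are independent with law $\nu$. For a set $\Omega$ of indices, define the mixture $P_\Omega$ by drawing $(w,\theta)$ uniformly and then drawing the samples independently. For $i\in\Omega$, the sample $z_i$ has density
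$$1+\theta_{\gamma(h_i)}\psi_i(h_i),\qquad h_i=H_w(z_i).$$
For $i\notin\Omega$, it has law $\nu$.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Every deterministic protocol that writes at most $T$ bits admits weights $r_i\ge0$, with $\sum_ir_i\le T$, such that for all $\Omega$ and $k\ge J$ satisfying*
$$\sum_{i\in\Omega}r_i+\max_j|\Omega\cap\mathcal I_j|\le k,\qquad k\varepsilon^2\le c_0q^2\sqrt J, \tag{7}$$
*the laws of the transcript under $P_0$ and $P_\Omega$ are at total variation distance at most $1/2$.*

**Proof.** Unless stated otherwise, the samples have law $P_0$, and $w$ is uniform and independent of them. For small $c_0$, (7) and $k\ge J$ give $\varepsilon\le q/4$.

*Step 1: pin each machine.* The inputs that produce a given transcript $\pi$ form a product set $\prod_jA_{\pi,j}$. Given $\Pi=\pi$, the machines are therefore independent. Their conditional laws have bounded densities, and their relative entropies with respect to the unconditioned laws sum to $\log(1/P_0(\pi))$.

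Apply Lemma 2 to each conditional law, obtaining $U_j,R_j,\Gamma_j$. Put
$$\mathbf U=(\Pi,U_1,\dots,U_m),\qquad R=\bigcup_jR_j,\qquad r_i=P_0(i\in R).$$
Then $\sum_ir_i$ is at most the entropy of $\Pi$, which is at most $T$. The machines remain independent given $\mathbf U$.

For fixed $(w,\theta)$, the likelihood ratio of $\mathbf U$ is consequently $\mathcal L_\theta\prod_j\Lambda_j(\theta)$, where
$$\mathcal L_\theta=\prod_{i\in\Omega\cap R}\big(1+\theta_{\gamma(h_i)}\psi_i(h_i)\big),$$
$$\Lambda_j(\theta)=E\Big[\prod_{i\in(\Omega\cap\mathcal I_j)\setminus R}\big(1+\theta_{\gamma(h_i)}\psi_i(h_i)\big)\ \Big|\ \mathbf U,w\Big].$$
Let $Z=E_\theta[\mathcal L_\theta\prod_j\Lambda_j(\theta)]$. This is the likelihood ratio of $(\mathbf U,w)$. It suffices to prove $E\min\{1,Z\}\ge1/2$.

*Step 2: the pinned samples.* Put $\varphi_i=\operatorname{artanh}\psi_i(h_i)$, so that $|\varphi_i|\le2\varepsilon$. In this step, sums and products over $i$ range over $\Omega\cap R$. Define
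$$X_\gamma=\sum_i\varphi_i\mathbf 1\{\gamma(h_i)=\gamma\},\qquad Q=\sum_\gamma X_\gamma^2-\sum_i\varphi_i^2 .$$
Then $\mathcal L_\theta=\exp(\sum_\gamma\theta_\gamma X_\gamma)/\prod_i\cosh\varphi_i$. Since $u^2/2-u^4/12\le\log\cosh u\le u^2/2$,
$$\log E_\theta\mathcal L_\theta\ge\frac Q2-\frac1{12}\sum_\gamma X_\gamma^4. \tag{8}$$

Suppose for a moment that $\Omega\cap R$ is a fixed set of size at most $10k$. The $h_i$ are then independent and uniform, and each $\varphi_i$ has mean zero on every cell. Expanding the moments gives
$$E\Big[Q^2+\sum_\gamma X_\gamma^4\Big]\le C\Big(\frac{k^2\varepsilon^4}J+k\varepsilon^4\Big)\le Cc_0^2, \tag{9}$$
where $C$ is absolute and we used $k\ge J$.

To allow the set to depend on the data, write
$$Q^2+\sum_\gamma X_\gamma^4=\sum_{\mathbf i\in(\Omega\cap R)^4}\Psi_{\mathbf i}(h_{i_1},\dots,h_{i_4}).$$
The functions $\Psi_{\mathbf i}$ do not depend on $R$, and $|\Psi_{\mathbf i}|\le2(2\varepsilon)^4\le1$. The vectors $(H_w(z_i))_i$ are pairwise independent across $w$. Hence the average $E_w\Psi_{\mathbf i}$ has variance at most $1/M$, and
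$$E\sum_{\mathbf i\in\Omega^4}\big|E_w\Psi_{\mathbf i}-E\Psi_{\mathbf i}\big|\le N^4M^{-1/2}.$$
This sum bounds the error in (9) for all subsets of $\Omega$ at once. As $R$ does not depend on $w$,
$$E\Big[\mathbf 1\{|\Omega\cap R|\le10k\}\Big(Q^2+\sum_\gamma X_\gamma^4\Big)\Big]\le Cc_0^2+N^4M^{-1/2}.$$

We also have $E|\Omega\cap R|\le k$ and $E\sum_j\sqrt{\Gamma_j}\le2/N$. For small $c_0$ and large $N$, Markov's inequality shows that the event
$$|\Omega\cap R|\le10k,\qquad Q^2+\sum_\gamma X_\gamma^4\le\frac1{100},\qquad\sum_j\sqrt{\Gamma_j}\le\frac1{20} \tag{10}$$
has probability at least $0.7$. On this event, (8) and the definition of $Q$ give
$$E_\theta\mathcal L_\theta\ge0.9,\qquad\sum_\gamma X_\gamma^2\le0.1+40k\varepsilon^2. \tag{11}$$

*Step 3: the other samples.* Fix $(\mathbf U,w)$ in the event (10), and fix $j$. Let $S\subset\mathcal I_j$ contain each index independently with probability $q$. Let $\mu_S$ be the conditional law of $(h_i)_{i\in S\setminus R}$, and write $\lambda_S=\lambda^{S\setminus R}$. Define
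$$F_{\theta,S}(h)=\prod_{i\in(\Omega\cap S)\setminus R}\Big(1+\frac{\theta_{\gamma(h_i)}\psi_i(h_i)}q\Big).$$
This is a probability density with respect to $\lambda_S$. Averaging over $S$ factor by factor gives $\Lambda_j(\theta)=E_S\int F_{\theta,S}\,d\mu_S$. Therefore
$$\Lambda_j(\theta)\ge1-e_j(\theta),\qquad e_j(\theta):=E_S\int F_{\theta,S}\,d(\lambda_S-\mu_S)_+\in[0,1].$$

Let $E^*$ denote expectation over $\theta$ with weights proportional to $\mathcal L_\theta$. Since $\prod_j(1-e_j)\ge1-\sum_je_j$,
$$Z\ge(E_\theta\mathcal L_\theta)\Big(1-\sum_jE^*e_j(\theta)\Big). \tag{12}$$
The measure $(\lambda_S-\mu_S)_+$ is dominated by $\lambda_S$ and has mass $\mathrm{TV}(\mu_S,\lambda_S)$. By Cauchy–Schwarz,
$$(E^*e_j)^2\le\Gamma_j\,E_S\int(E^*F_{\theta,S})^2\,d\lambda_S .$$
With two independent copies $\theta,\theta'$, the second factor equals
$$E^*\prod_{i\in(\Omega\cap\mathcal I_j)\setminus R}\Big(1+\frac1q\sum_\gamma\theta_\gamma\theta'_\gamma\int_{\text{cell }\gamma}\psi_i^2\,d\lambda\Big)\le E^*\exp\Big(\sum_\gamma b_\gamma\theta_\gamma\theta_\gamma'\Big),$$
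where $0\le b_\gamma\le k\varepsilon^2/(qJ)\le c_0/\sqrt J$.

Under $E^*$, the signs $\theta_\gamma\theta'_\gamma$ are independent with means $\tanh^2X_\gamma\le X_\gamma^2$. By Hoeffding's lemma, (7) and (11), the last expression is at most
$$\exp\Big(\frac{c_0}{\sqrt J}\sum_\gamma X_\gamma^2+\frac{c_0^2}2\Big)\le\exp(0.1c_0+41c_0^2)\le4 .$$
Thus $E^*e_j\le2\sqrt{\Gamma_j}$. By (10)–(12), $Z\ge0.81$ with probability at least $0.7$. Hence $E\min\{1,Z\}>1/2$. ∎

### 5.5 Selection of a feature space

The upper bounds use the following lemma.

**Lemma 3.** *Let $\mathcal V$ be a finite collection of subspaces of $L^2_{\rho_X}$, each of dimension at most $J$. Given $1\le k\le N$ samples with $|y|\le1$ and regression function $f$, one can select $\hat V\in\mathcal V$ such that*
$$E\|f-P_{\hat V}f\|^2\le6\min_{V\in\mathcal V}\|f-P_Vf\|^2+\frac{C\sqrt J\log(N|\mathcal V|)}k.$$

## 6. Proofs

We begin with facts common to the three theorems.

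*Lower bounds.* We bound Bayes risks, so we may fix all randomness of the protocol. Each class contains a ball of $\beta$-smooth functions of $t$ coordinates. Hence $\mathcal E_\infty\ge cN^{-2\beta/(2\beta+t)}$ by the classical centralized bound (Tsybakov, 2009, Chapter 2). Its proof applies to sign outputs, because the law with regression function $f$ has relative entropy at most $\|f\|^2$ with respect to $\nu$. Only the second term of each rate remains to be established.

*Upper bounds.* We may assume $d\le N$, since otherwise $\hat f=0$ satisfies (1). After the rounding of Section 2.3, the regression function is a step function $\tilde f$ with $\|\tilde f-f_\rho\|_\infty\le C/N$.

Least squares with $k$ samples over a finite set $\mathcal N$ of functions bounded by one has risk at most
$$C\min_{f\in\mathcal N}\|f-\tilde f\|^2+C\,\frac{1+\log|\mathcal N|}k$$
(Györfi et al., 2002, Theorem 7.1). A unit Hölder ball in $t$ variables has sup-norm entropy $O(\delta^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1961). So $\mathcal M$ has a $\delta$-net with logarithmic size at most $C(\delta^{-t/\beta}+d\log(d/\delta))$. Approximating every node to accuracy $\delta/(2d)$ gives a $\delta$-net of $\mathcal C$ with logarithmic size at most $Cd(d/\delta)^t$.

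Take $\delta=k^{-1/(2\beta+t)}$. On either class, $k\le N$ rounded samples at one place then give risk at most
$$(d\log N)^Ck^{-2\beta/(2\beta+t)}. \tag{13}$$

Finally, for $f_\rho\in\mathcal M$, rounding $W$ toward zero and using Taylor's formula give
$$\min_{V\in\mathcal V_a}\|\tilde f-P_V\tilde f\|^2\le C(a^{-2\beta}+N^{-2}),\qquad\dim V\le Ca^t,\qquad\log|\mathcal V_a|\le Cd\log N. \tag{14}$$
A step function of unit norm on the grid is bounded by $N^d$. So each coefficient in Step 3 takes $O(d\log N)$ bits, and (2) suffices whenever $a\le2N^{1/(2\beta+t)}$. Rounding the coefficients adds at most $Ca^t/N^2$ to the risk bounds below.

### 6.1 Optimal learning rates without communications

**Proof of Theorem 1.** *Upper bound.* Uploading $\min\{N,m\lfloor B/b\rfloor\}$ samples and applying (13) gives the bound involving $mB$.

The bound involving $n$ is trivial for $n=1$. For $n\ge2$, machine $j$ selects $\hat V_j\in\mathcal V_a$ from $\lfloor n/2\rfloor$ samples. It uploads the index of $\hat V_j$ and the empirical coefficients computed from its other samples. The global machine averages the resulting functions.

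Given the selected spaces, and before rounding, these functions are independent. They have means $P_{\hat V_j}\tilde f$ and variances at most $Ca^t/n$. Convexity, Lemma 3 and (14) bound the risk by
$$C\Big(a^{-2\beta}+\frac{a^{t/2}d\log N}n+\frac{a^t}N\Big). \tag{15}$$
Take $a=\lceil\min\{N^{1/(2\beta+t)},n^{2/(4\beta+t)}\}\rceil$.

*Lower bound.* If $T>N$, the centralized bound suffices. Otherwise, use the uniform prior on the family (5), with
$$a=\big\lceil\max\{T^{1/(2\beta+t)},n^{2/(4\beta+t)}\}\big\rceil,\qquad\varepsilon=\frac{c\,(aL)^{-\beta}}{\sqrt{\log N}},\qquad\kappa=\Big\lceil\frac{20T}J\Big\rceil .$$
Since $J\ge a^t$, we have $n\varepsilon^2\le c^2\sqrt J$ and $\kappa\varepsilon^2\le21c^2/\log N$. Also $\kappa\le N^2$. For small $c$, both (6) and Lemma 1 apply.

The $m$ messages are independent given $(w,\theta)$. Hence
$$\sum_\gamma I(\theta_\gamma;\Pi\mid w)\le I((w,\theta);\Pi)\le\frac T\kappa+\frac1N\le\frac J{10}.$$
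By Fano's inequality and concavity of the binary entropy, every estimator of $\theta$ from $(\Pi,w)$ gets at least $J/4$ signs wrong on average.

Apply this to $\hat\theta_\gamma=\operatorname{sign}\langle\hat f,\psi_{w,\gamma}\rangle$. By Bessel's inequality, each wrong sign contributes at least $\sigma^2/J$ to $\|\hat f-f_{w,\theta}\|^2$. The risk is therefore at least $\sigma^2/4$, and (3) gives the claim. ∎

### 6.2 Optimal learning rates with communications

**Proof of Theorem 2.** *Upper bound.* In Section 2.3, at least $N/2$ samples remain for Step 3, and they are independent of $\hat V$. So (15) holds with $n$ replaced by $k$, where
$$k\ge c\min\Big\{N,\frac{n+mB}{d\log N}\Big\}.$$
Taking $a=\lceil\min\{N^{1/(2\beta+t)},k^{2/(4\beta+t)}\}\rceil$ gives the stated rate.

*Lower bound.* Use the family (5) with
$$a=\lceil(n+T)^{2/(4\beta+t)}\rceil,\qquad\varepsilon=c\,q\,(aL)^{-\beta},\qquad k=4^t(n+T).$$
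Since $\beta>t/2$, we have $J\le k$. Moreover, $k\varepsilon^2\le4^tc^2q^2\sqrt J$. For small $c$, (6) holds and Proposition 1 applies with $\Omega=[N]$ and $\psi_i=\psi$.

The test $\mathbf 1\{\|\hat f\|>\sigma/2\}$ between $f_\rho=0$ and the uniform mixture of the $f_{w,\theta}$ therefore has error probabilities summing to at least $1/2$. Each error forces a squared loss of at least $\sigma^2/4$. Thus
$$\mathcal E_\infty(\mathcal M)\ge\frac{\sigma^2}{16}\ge c\,q^2L^{-2\beta}(n+T)^{-\frac{4\beta}{4\beta+t}},$$
and (3) completes the proof. ∎

### 6.3 Optimal learning rates for deep compositions

**Proof of Theorem 3.** *Upper bound.* Apply (13) either to $\min\{N,m\lfloor B/b\rfloor\}$ uploaded samples or to the $n$ samples of the first machine. In the second case, that machine sends the index of its estimator in the net. This takes at most $Cd^{t+1}n^s\le B$ bits.

*Lower bound: the targets.* We hide an independent direction in each of many small regions. Take disjoint blocks of coordinates $u\in[0,1]^t$ and $v\in[0,1]^p$, and set
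$$a=\lceil(n+T)^{1/(2+t)}\rceil,\qquad\varepsilon=\frac{c\,q}{aL\sqrt{\log N}}.$$
Divide the range of $u$ into $a^t$ equal cubes. Let $\delta(u)$ be the distance from $u$ to the boundary of its cube in the maximum norm. Put
$$\chi_1=\min\{1,8a\delta\},\qquad\chi_2=\min\{1,(8a\delta-1)_+\}.$$
Both functions are $8a$-Lipschitz, and $\chi_1=1$ wherever $\chi_2>0$.

For each cube $l$, draw $\zeta_l\in\{0,1\}$, $\theta_l\in\{-1,1\}$ and $w_l\in\mathcal W$, all independently and uniformly. Write $\operatorname{clip}(r,r')$ for the truncation of $r$ to $[-|r'|,|r'|]$. For $u$ in cube $l$, define
$$f(x)=\varepsilon\,\zeta_l\theta_l\operatorname{clip}\big(\sin(2\pi w_l\cdot v),\chi_2(u)\big).$$

This function is computed by the following nodes.

1. For each $i\le p$, one node computes $\zeta_l\theta_lw_{l,i}\chi_1(u)/(8aA)$. This expression vanishes on the boundaries of the cubes.
2. For each $i\le p$, one node multiplies the result by $v_i/2$.
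3. Using $p-1$ convex combinations of two numbers, we form the average $r=\zeta_l\theta_l\chi_1(u)\,w_l\cdot v/(16aL)$.
4. Three more nodes compute $\varepsilon\sin(32\pi aLr)$, $\varepsilon\chi_2(u)$, and the truncation of the first by the second.

For small $c$, all nodes are 1-Lipschitz. There are $3p+2\le2d$ of them, so $f\in\mathcal C$.

*Reduction to testing.* Call cube $l$ *empty* if $\zeta_l=0$. On each nonempty cube, $f$ has the same norm $\sigma_*$, with $\sigma_*^2\ge\varepsilon^2(2a)^{-t}/2$. Let $\hat\zeta_l=1$ if the norm of $\hat f$ over cube $l$ exceeds $\sigma_*/2$, and $\hat\zeta_l=0$ otherwise. Then
$$E\|\hat f-f\|^2\ge\frac{\sigma_*^2}4\sum_lP(\hat\zeta_l\ne\zeta_l). \tag{16}$$

Condition on all the $\zeta_l$, on all input coordinates outside the block $v$, and on all samples in nonempty cubes. The pairs $(v_i,y_i)$ in empty cubes are independent and uniform. The protocol becomes a protocol on these pairs.

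We use Proposition 1 with the maps (4) built on the single block $v$, with $J=1$, and with
$$\psi_i(h)=\varepsilon\operatorname{clip}(\sin2\pi h,\chi_2(u_i)).$$
Let $\Omega_l$ be the set of samples in cube $l$. Switching an empty cube $l$ on, with fresh $(w_l,\theta_l)$, changes the conditional law from $P_0$ to $P_{\Omega_l}$. Since $\zeta_l$ is uniform,
$$P(\hat\zeta_l\ne\zeta_l)=E\Big[\mathbf 1\{\zeta_l=0\}\big(P_0(\hat\zeta_l=1)+P_{\Omega_l}(\hat\zeta_l=0)\big)\Big]. \tag{17}$$

*Counting the undetectable cubes.* The weights of Proposition 1 do not depend on $l$. Hence at most $a^t/8$ empty cubes have $\sum_{i\in\Omega_l}r_i>8Ta^{-t}$.

A binomial variable $X$ satisfies $P(X\ge r)\le2^{-r}$ for $r\ge6EX$. So, for each $l$, with probability at least $1-N^{-2}$ no machine has more than $6na^{-t}+3\log_2N$ samples in cube $l$.

It follows that, on average, at least $a^t(1/2-1/8-N^{-2})\ge a^t/4$ empty cubes satisfy the first condition in (7) with $k=8a^2+3\log_2N$. The second condition, $k\varepsilon^2\le c_0q^2$, holds for small $c$.

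For each such cube, the two probabilities in (17) sum to at least $1/2$. By (16),
$$\mathcal E_\infty(\mathcal C)\ge\frac{\sigma_*^2a^t}{32}\ge\frac{c\,q^2}{L^2\log N}(n+T)^{-\frac2{2+t}} .$$
Together with (3), this proves the theorem. ∎

## Appendix A: Proofs of the Lemmas in Section 5

**Proof of Lemma 1.** Let $f_1,\dots,f_\kappa$ be independent draws from the family (5), identified with their parameters. Let $\mathbb Q_l$ be the joint law of $f_1$ and of $n$ samples with regression function $\operatorname{clip}(f_1+\dots+f_l,1)$. We first show that the added functions cannot be distinguished from output noise:
$$\mathrm{TV}(\mathbb Q_1,\mathbb Q_\kappa)\le N^{-3}. \tag{18}$$

To compare $\mathbb Q_l$ with $\mathbb Q_{l+1}$, condition on $f_1,\dots,f_l$. Put $F=f_1+\dots+f_l$ and $G=\{|F|\le1/2\}$. Hoeffding's inequality gives
$$E\rho_X(G^c)\le2e^{-1/(8\kappa\varepsilon^2)}\le2N^{-8}.$$
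At a cost of $2n\rho_X(G^c)$ in total variation, replace the two regression functions by $F\mathbf 1_G$ and $(F+f_{l+1})\mathbf 1_G$.

Let $\vartheta=\mathbf 1_G/(1-F^2)$, extended by zero outside $G$, so that $0\le\vartheta\le4/3$. The $\chi^2$ divergence of the second law, averaged over $f_{l+1}$, from the first satisfies
$$1+\chi^2=E\big(1+\langle\vartheta f_{w,\theta},f_{w',\theta'}\rangle\big)^n\le E\exp(\theta^\top\Xi_{ww'}\theta').$$
Here $(w,\theta)$ and $(w',\theta')$ are independent, and $\Xi_{ww'}$ is the matrix with entries $n\langle\vartheta\psi_{w,\gamma},\psi_{w',\gamma'}\rangle$. Bessel's inequality gives, for every $w$,
$$\sum_{w'}\|\Xi_{ww'}\|_{\mathrm{HS}}^2\le\frac{16}9\cdot\frac{n^2\sigma^4}J\le\frac12 .$$

Since $\cosh u\le e^{u^2/2}$, replacing first $\theta$ and then $\theta'$ by standard Gaussian vectors can only increase the exponential moment. Consequently, for each $\Xi=\Xi_{ww'}$,
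$$E_{\theta,\theta'}e^{\theta^\top\Xi\theta'}\le\det(I-\Xi^\top\Xi)^{-1/2}\le e^{\|\Xi\|_{\mathrm{HS}}^2}\le1+2\|\Xi\|_{\mathrm{HS}}^2 .$$
Averaging over $w,w'$ gives $\chi^2\le1/M$. Hence $\mathrm{TV}(\mathbb Q_l,\mathbb Q_{l+1})\le4N^{-7}+M^{-1/2}$. Summing over $l<\kappa\le N^2$ proves (18).

Let $Y'$ be the message computed under $\mathbb Q_\kappa$. By independence and symmetry of the $f_l$,
$$\kappa\,I(f_1;Y')\le I(f_1,\dots,f_\kappa;Y')\le B\log2 .$$
By (18), $Y$ and $Y'$ can be coupled, with the same $f_1$, so that they differ with probability at most $N^{-3}$. Fano's inequality bounds the conditional entropy of $Y$ given $Y'$ by $N^{-2}+N^{-3}B\log2$. Therefore
$$I(f_1;Y)\le\frac{B\log2}\kappa+N^{-3}B\log2+N^{-2}\le\frac B\kappa+N^{-2}.\qquad∎$$

**Proof of Lemma 2.** Put $K=\sqrt M$ and $\eta=N^{-6}$. Let $S_1,\dots,S_\tau$ be independent random subsets of $[n]$, independent of the samples. Each contains every index independently with probability $1-\alpha$. We may take $S=\bigcap_lS_l$.

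We build $U$ in steps, starting from the trivial statistic. Each step appends an index $\iota\in\{0\}\cup([n]\setminus R)$ that is a function of the samples. If $\iota\ne0$, it also appends $z_\iota$ and adds $\iota$ to $R$. There are finitely many possible index sequences at each stage, so $z_{[n]\setminus R}$ always has a conditional density given $U$.

*Predictable samples.* Fix the current $U$. For $i\notin R$ and fixed $S$, let $\phi_{i,S}$ be the conditional $\nu$-density of $z_i$ given $U$ and $z_{S\cap[i-1]}$. Define
$$G_{i,S}=\{\xi:\phi_{i,S}(\xi)>K\},\qquad G^*_{i,S_1}=\{\xi:P_{S_2,\dots,S_\tau}(\xi\in G_{i,S})\ge\eta\}.$$
By Markov's inequality, $\nu(G_{i,S})\le1/K$ and $\nu(G^*_{i,S_1})\le1/(\eta K)$. The set $G^*_{i,S_1}$ is determined by $U$, $S_1\cap[i-1]$ and $z_{S_1\cap[i-1]}$.

For fixed samples, call $i\notin R$ *predictable* if $P_{S_1}(z_i\in G^*_{i,S_1})>1/2$. Suppose that $i$ is not predictable. The probability that $z_i\in G^*_{i,S_l}$ for all $l$ is at most $2^{-\tau}$. For each $l$, the probability that $z_i\in G_{i,S}\setminus G^*_{i,S_l}$ is at most $\eta$, by the definition of $G^*$. Thus
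$$P_S(z_i\in G_{i,S})\le2^{-\tau}+\tau\eta\le2N^{-5}. \tag{19}$$

Let $\iota$ be the first predictable index, or $0$ if there is none. Let $u=P(\iota\ne0)$, an unconditional probability. If $u<N^{-5}$, stop. Otherwise perform the step, and call the new statistic $U'$.

*The construction stops after few samples are pinned.* Put $\mathcal Y=(U,S_1,z_{S_1})$ and $O=[n]\setminus(S_1\cup R)$. Consider the potential
$$\Phi(U)=E\,\mathrm{KL}\big(\mathrm{Law}(z_O\mid\mathcal Y)\,\|\,\nu^O\big)\ge0 .$$
By the chain rule, its initial value is at most $\mathrm{KL}(\mu\|\nu^n)$.

Conditioning also on $\iota$ increases this quantity by $I(z_O;\iota\mid\mathcal Y)$. This is at most the entropy of $\iota$, hence at most $u\log(en/u)\le u(1+6\log N)$.

If $\iota\notin O$, then $O$ is unchanged, and the step reveals nothing beyond $(\mathcal Y,\iota)$. If $\iota\in O$, the chain rule removes the divergence of $z_\iota$. So
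$$\Phi(U')\le\Phi(U)+u(1+6\log N)-E\big[\mathbf 1\{\iota\in O\}\,\mathrm{KL}(\mathrm{Law}(z_\iota\mid\mathcal Y,\iota)\,\|\,\nu)\big]. \tag{20}$$

For any law $P$ and set $G$, we have $\mathrm{KL}(P\|\nu)\ge P(G)\log(1/\nu(G))-\log2$. We apply this with $G=G^*_{\iota,S_1}$, which is determined by $(\mathcal Y,\iota)$.

The index $\iota$ is a function of the samples alone. Given the samples, the event $\{\iota\notin S_1\}$ is therefore independent of $S_1\cap[\iota-1]$. Hence
$$P(\iota\in O)=\alpha u,\qquad P(\iota\in O,\ z_\iota\in G^*_{\iota,S_1})\ge\alpha u/2 .$$
By (3) and $\alpha\le1/2$, the subtracted term in (20) is at least
$$\alpha u\Big(\frac14\log M-3\log N-\log2\Big)\ge u(8.5\log N-1).$$
It follows that $\Phi(U')\le\Phi(U)-u$. Each step has $u\ge N^{-5}$, so the construction stops. Each step increases $E|R|$ by exactly $u$, so finally $E|R|\le\mathrm{KL}(\mu\|\nu^n)$.

At termination, (19) gives, for every $i$,
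$$P(i\notin R,\ z_i\in G_{i,S})\le3N^{-5}. \tag{21}$$

*Uniformity in most directions.* Let $\phi$ be any $\nu$-density. Put $\phi'=\phi\mathbf 1\{\phi\le K\}$ and $\delta=1-\int\phi'\,d\nu$. The spaces of mean-zero functions of $H_w$, for $w\in\mathcal W$, are mutually orthogonal in $L^2(\nu)$. Therefore
$$\sum_w\big\|E_\nu[\phi'\mid H_w]-(1-\delta)\big\|_{L^2(\nu)}^2\le\int\phi'^2\,d\nu\le K .$$
If $z$ has density $\phi$, this yields $E_w\mathrm{TV}(\mathrm{Law}(H_w(z)),\lambda)\le M^{-1/4}+\delta$.

The distance of a joint law from a product law is at most the sum of the expected distances of its successive conditional laws. By convexity, conditioning on the earlier samples instead of their images under $H_w$ can only increase these terms. Apply the preceding bound to $\phi_{i,S}$ for each $i\in S\setminus R$. By (21),
$$E\,\Gamma(U,w)\le n\big(M^{-1/4}+3N^{-5}\big)\le4N^{-4}.\qquad∎$$

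**Proof of Lemma 3.** Put $\Delta_V=\|f-P_Vf\|^2\le1$ and $r=\lceil8\log(N|\mathcal V|^2)\rceil$. The claim is trivial if $k<2r$. Otherwise, form $r$ disjoint blocks of $k'=\lfloor k/r\rfloor$ samples. Let $K_V$ be the kernel of $P_V$. On each block compute
$$\hat Q_V=\frac1{k'(k'-1)}\sum_{i\ne i'}y_iy_{i'}K_V(x_i,x_{i'}).$$

The difference $\hat Q_V-\hat Q_{V'}$ has mean $\Delta_{V'}-\Delta_V$. By the variance formula for U-statistics, its variance is at most
$$\frac{4\|(P_V-P_{V'})f\|^2}{k'}+\frac{2\|P_V-P_{V'}\|_{\mathrm{HS}}^2}{k'(k'-1)}\le\frac{8(\Delta_V+\Delta_{V'})}{k'}+\frac{8J}{k'^2}.$$
Twice its standard deviation is thus at most $(\Delta_V+\Delta_{V'})/2+\xi$, where $\xi=22\sqrt J/k'$.

Let $\operatorname{med}(V,V')$ be the median of this difference over the blocks. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-|\mathcal V|^2e^{-r/8}\ge1-1/N$, all pairs satisfy
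$$\big|\operatorname{med}(V,V')-(\Delta_{V'}-\Delta_V)\big|\le\tfrac12(\Delta_V+\Delta_{V'})+\xi .$$

Choose $\hat V$ to minimize $\max_V\operatorname{med}(V,\hat V)$, and let $V^*$ minimize $\Delta_V$. On the above event,
$$\tfrac12\Delta_{\hat V}-\tfrac32\Delta_{V^*}-\xi\le\operatorname{med}(V^*,\hat V)\le\max_V\operatorname{med}(V,V^*)\le\tfrac32\Delta_{V^*}+\xi .$$
So $\Delta_{\hat V}\le6\Delta_{V^*}+4\xi$. The complementary event adds at most $1/N$ to the expectation. ∎
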